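\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem*{conA}{Condition $\mathrm{A}_\sigma$}
\numberwithin{equation}{section}
\def\X{\mathbb{X}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\I{\mathcal{I}}
\def\eps{\epsilon}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sharp Growth Rates of Turnpike Functions for\\ Discounted Finite Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite Markov Decision Process (MDP) with discount factor $\beta$, the turnpike function $N(\beta)$ is the iteration from which value iteration returns only optimal policies. It is known to be bounded and finitely piecewise constant on closed subintervals of $[0,1)$ that avoid the irregular points, where the set of optimal policies changes. We give a sharp quantitative extension to all discount factors. For every MDP with $m$ states, $\beta^{N(\beta)-1}\ge c\,d(\beta)^{m-1}$, where $c>0$ and $d(\beta)$ is the distance to the irregular points and the endpoints $0,1$. For $m\ge3$ the exponent is optimal at every point of $[0,1]$. At irregular points of order one, which is the generic case, we obtain a necessary and sufficient condition for boundedness. For deterministic MDPs we determine $N$ on all of $(0,1)$ up to an additive constant depending only on $m$. This yields exact growth rates and a boundedness criterion at irregular points of every order and at $1$.

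\medskip\noindent\textbf{Keywords:} Markov Decision Process, Value Iteration, Turnpike Function, Irregular Point
\end{abstract}

\section{Introduction}
The subject of this paper is the value iteration algorithm (VIA) for discounted Markov Decision Processes (MDPs) with $m$ states and $q$ state-action pairs. Its $n$-th iteration returns the decision rules that are optimal at the first step of the $n$-horizon problem. Shapiro \cite{Sh} proved that, for each discount factor $\beta\in[0,1)$, from some iteration $N(\beta)$ on, all these rules are optimal for the infinite horizon. The function $N$ is the turnpike function. The running time of policy iteration has a bound that is continuous in $\beta$ and independent of the rewards \cite{Ye}. The VIA behaves differently: it is not strongly polynomial \cite{FHu}, and Tseng's bound \cite{Ts} requires a rational discount factor and depends on its denominator.

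Lewis and Paul \cite{LP} found that $N$ may be unbounded near an irregular point, that is, a discount factor at which the set of optimal policies changes. They proved boundedness on closed intervals without such points. Feinberg and He \cite{FH} proved, for arbitrary terminal rewards, that on these intervals $N$ is bounded, upper semicontinuous and finitely piecewise constant, and that $N\le m$ near $0$. For boundedness near an irregular point they gave a necessary condition, extending conditions from \cite{LP}, and a stronger sufficient condition. They also showed that $N$ may be unbounded near $1$. These results do not say how fast $N$ grows or how many pieces it has, and they leave a gap between the two conditions. The subsequent paper \cite{FH2} estimates value functions rather than turnpike functions.

We prove that for every MDP there is $c>0$ such that
\begin{equation}\label{eqmain}
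N(\beta)\le 1+\frac{(m-1)\log(1/d(\beta))+\log(1/c)}{\log(1/\beta)}\qquad\text{whenever }d(\beta)>0,
\end{equation}
where $d(\beta)$ is the distance from $\beta$ to the set formed by $0$, $1$ and the irregular points. This inequality contains both the boundedness theorem and the bound $N\le m$ near $0$. It also controls $N$ near the irregular points and near $1$, with the best possible coefficient. For deterministic MDPs we construct a piecewise rational function $\rho$ such that
\begin{equation}\label{eqdet}
|N(\beta)-\log_\beta\rho(\beta)|\le 2m^3+m+\lcm(1,\ldots,m)\qquad\text{for all }\beta\in(0,1).
\end{equation}

Several tools come from earlier work. Bounding $N(\beta)$ through action gaps goes back to \cite{Sh}. Allamigeon, Gaubert, Grand-Cl\'ement and Katz \cite[Theorem 3.7]{AGGK} showed that action gaps have numerators of degree at most $m-1$. They, and earlier \cite{GP}, applied root separation to the largest irregular point. The additional fact needed for \eqref{eqmain} to hold uniformly up to $1$ is that the denominator of a gap cancels against the span of the value function. The reduction of optimal paths to one repeated cycle, which underlies \eqref{eqdet}, is a discounted version of an argument of Papadimitriou and Tsitsiklis \cite{PT}.

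Section~\ref{secpre} contains definitions and two lemmas. In Section~\ref{secglobal}, Theorem~\ref{global} establishes \eqref{eqmain}, with an explicit constant for rational data. Section~\ref{secirr} treats irregular points. Theorem~\ref{local} bounds $N$ near such a point from both sides by means of a single run of the VIA at the point itself. By Corollary~\ref{criterion}, the necessary condition of \cite{FH} is sufficient at points of order one. These include all points covered by the sufficient condition of \cite{FH}. Theorem~\ref{dichotomy} shows that for algebraic data $N$ is either bounded or grows logarithmically along a sequence.

Section~\ref{secdet} is devoted to deterministic MDPs. Theorem~\ref{exact} establishes \eqref{eqdet}, and Corollary~\ref{detcor} derives the growth rates, the boundedness criterion and the number of pieces. The examples in Section~\ref{secex} show that \eqref{eqmain} is sharp and that the hypotheses of algebraic data and deterministic transitions cannot be dropped. Section~\ref{seccon} states what remains open, and a list of notation follows it.

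\section{Preliminary}\label{secpre}
An MDP has a state set $\X$ with $m\ge2$ elements, finite nonempty action sets $A(x)$, rewards $r(x,a)$, terminal rewards $s(x)$ and transition probabilities $p(y|x,a)$. Let $R\ge1$ be a bound on $|r|$ and $|s|$. Let $\F$ be the set of decision rules, that is, maps $\phi$ with $\phi(x)\in A(x)$. For $V\in\R^m$ we write $p_{x,a}V:=\sum_yp(y|x,a)V(y)$, $\|V\|:=\max_x|V(x)|$ and $\spn(V):=\max_xV(x)-\min_xV(x)$. The VIA computes $V_{0,\beta}:=s$ and
\[
Q_{n,\beta}(x,a):=r(x,a)+\beta p_{x,a}V_{n-1,\beta},\qquad V_{n,\beta}(x):=\max_{a\in A(x)}Q_{n,\beta}(x,a),\qquad n\ge1.
\]
The maximizing actions are \textbf{first-step-optimal} for the horizon $n$, and $D_n(\beta)$ is the set of decision rules composed of them. The value $V_{n,\beta}(x)$ is the maximum of the expected $n$-horizon rewards $v^\pi_{n,\beta}(x)$ over Markov policies $\pi\in\F^n$. These rewards are polynomials in $\beta$ of degree at most $n$.

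Let $V_\beta$ be the infinite-horizon value function. The \textbf{gap} of an action is
\[
g_\beta(x,a):=V_\beta(x)-r(x,a)-\beta p_{x,a}V_\beta\ge0.
\]
The actions with zero gap form the set $A_\beta(x)$ of \textbf{optimal} actions. The decision rules composed of them form the set $D(\beta)$ of deterministic optimal policies.

\begin{defi}
A horizon $n\ge1$ is \textbf{bad} at $\beta$ if $D_n(\beta)\not\subset D(\beta)$, that is, if an action with positive gap is first-step-optimal for this horizon. The \textbf{turnpike integer} $N(\beta)$ is the least positive integer exceeding all bad horizons. A \textbf{turnpike interval} is an interval, possibly a singleton, on which $N$ is constant. For an interval $\I$, let $N^*(\I):=\sup_{\beta\in\I}N(\beta)$, and let $J(\I)$ be the least number of turnpike intervals partitioning $\I$.
\end{defi}

We use the following standard facts; see \cite[Sections 3 and 4]{FH}. There are points $0=a_0<a_1<\dots<a_l=1$ such that $D$ is constant on each \textbf{partition interval} $(a_i,a_{i+1})$ and is not locally constant at $a_1,\ldots,a_{l-1}$. The latter are the \textbf{irregular points} in $(0,1)$. We put $d(\beta):=\min_i|\beta-a_i|$. Each $D_n$ is also constant on the members of a finite partition of $[0,1)$ into intervals. Hence, for $\sigma\in\{+,-\}$, the one-sided limits $D(\alpha\sigma)$ and $D_n(\alpha\sigma)$ exist. For $\alpha<1$ they are contained in $D(\alpha)$ and $D_n(\alpha)$, respectively. Finally, for each $b<1$ there is $L>0$ such that, for all $n$ and for $\beta\in[0,b]$,
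\begin{equation}\label{eqL}
\|V_{n,\beta}-V_\beta\|\le L\beta^n,\quad\text{and }V_\beta,\ V_{n,\beta},\ Q_{n,\beta}\text{ are $L$-Lipschitz in }\beta.
\end{equation}
Unless stated otherwise, constants may depend on the MDP.

The first lemma is the classical relation between gaps and horizons.

\begin{lem}\label{gap}
If $a$ is first-step-optimal at $x$ for the horizon $n$, then $g_\beta(x,a)\le\beta^n\spn(V_\beta-s)$.
\end{lem}
\begin{proof}
Take $a'\in A_\beta(x)$. The inequality $Q_{n,\beta}(x,a)\ge Q_{n,\beta}(x,a')$ gives
\[
g_\beta(x,a)\le\beta(p_{x,a}-p_{x,a'})(V_{n-1,\beta}-V_\beta)\le\beta\spn(V_{n-1,\beta}-V_\beta).
\]
The optimality operator contracts the span with coefficient $\beta$ \cite[Section 6.6]{Pu}, and the claim follows.
\end{proof}

The next lemma represents both sides of this relation with a common denominator. For the bound on the degree, compare \cite[Theorem 3.7]{AGGK}.

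\begin{lem}\label{poly}
For each partition interval $\I$ there are a polynomial $\Delta$, positive on $[0,1)$, and real polynomials $f_{x,a}$ of degree at most $m-1$, such that
\[
g_\beta(x,a)=\frac{f_{x,a}(\beta)}{\Delta(\beta)},\qquad\spn(V_\beta-s)\le\frac{4^mR}{\Delta(\beta)},\qquad\beta\in\I,
\]
and $|f_{x,a}(z)|\le4^mR$ for all complex $z$ with $|z|\le1$. If $r$ and $\delta p$ are integer-valued for a positive integer $\delta$, then $\delta^{m-1}f_{x,a}$ has integer coefficients.
\end{lem}
\begin{proof}
Number the states $1,\ldots,m$. Let $\phi$ be optimal on $\I$, with transition matrix $P$ and reward vector $r(\phi)$. Put $\bar V:=(V(i)-V(m))_{i<m}$ for $V\in\R^m$, and $\bar P:=(P_{ij}-P_{mj})_{i,j<m}$. Then $\overline{PV}=\bar P\bar V$. Thus $\bar P$ represents $P$ on the quotient by the constant vectors, and its eigenvalues lie in the closed unit disk. Consequently, $\Delta(z):=\det(I-z\bar P)$ is positive on $[0,1)$, and $|\Delta(z)|\le2^{m-1}$ for $|z|\le1$.

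Let $Y(z)$ be the vector $\operatorname{adj}(I-z\bar P)\,\overline{r(\phi)}$ with a zero appended as the $m$-th coordinate. Its entries have degree at most $m-2$. For $\beta\in\I$ it differs from $\Delta(\beta)V_\beta$ by a constant vector. So we may take
\[
f_{x,a}(z):=\Delta(z)\,[r(x,\phi(x))-r(x,a)]+z\,(p_{x,\phi(x)}-p_{x,a})Y(z).
\]
For $|z|\le1$ the rows of $I-z\bar P$ have $\ell_1$-norm at most $3$. Hence its cofactors have modulus at most $3^{m-2}$, and $\|Y(z)\|\le2R(m-1)3^{m-2}$. Both $|f_{x,a}(z)|$ and $\Delta(\beta)\spn(V_\beta-s)$ are therefore at most $2^mR+4R(m-1)3^{m-2}\le4^mR$. Finally, each coefficient of $f_{x,a}$ is an integer polynomial in the rewards and the transition probabilities, of degree at most $m-1$ in the latter.
\end{proof}

\begin{defi}
Let $\alpha\in(0,1)$ and $\sigma\in\{+,-\}$. Consider the partition interval containing $\alpha+\sigma\eps$ for small $\eps>0$, and let $A^\sigma(x)$ be the sets of optimal actions on it. The \textbf{order} $k(\alpha\sigma)$ is the largest multiplicity of $\alpha$ as a zero of the polynomials $f_{x,a}$ with $a\notin A^\sigma(x)$. It is $0$ if none of them vanishes at $\alpha$.
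\end{defi}

Thus $k(\alpha\sigma)\le m-1$, and there is $\gamma>0$ such that for small $\eps>0$
\begin{equation}\label{eqorder}
g_{\alpha+\sigma\eps}(x,a)\ge\gamma\eps^{k(\alpha\sigma)},\qquad x\in\X,\ a\notin A^\sigma(x).
\end{equation}
At an irregular point both orders are positive. Indeed, $k(\alpha\sigma)=0$ means that $D(\alpha)=D(\alpha\sigma)$. Then all policies in $D(\alpha)$ have the same infinite-horizon rewards as rational functions of $\beta$. One of them is optimal on the other side of $\alpha$, so all of them are, and $D$ is constant near $\alpha$.

\section{A Bound for All Discount Factors}\label{secglobal}
This section proves \eqref{eqmain} and lists its consequences. The discount factor in the following theorem need not be rational.

\begin{thm}\label{global}
For every MDP there is $c\in(0,1]$ such that
\[
\beta^{N(\beta)-1}\ge c\,d(\beta)^{m-1},\qquad\beta\in(0,1).
\]
If $r$ and $\delta p$ are integer-valued for a positive integer $\delta$, one can take $c=[(4\delta)^mR]^{-3m}$.
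\end{thm}
\begin{proof}
We may assume that $N(\beta)\ge2$ and that $\beta$ lies in a partition interval $\I$. The horizon $N(\beta)-1$ is bad. Lemmas~\ref{gap} and \ref{poly} give $\beta^{N(\beta)-1}\ge f(\beta)/(4^mR)$, where $f=f_{x,a}$ corresponds to an action that is not optimal at $\beta$, and hence is not optimal anywhere on $\I$.

The real zeros of $f$ lie outside $\I$, at distance at least $d(\beta)$ from $\beta$. A nonreal zero $z$ is at distance at least $|\im z|$. Let $f_*$ be the leading coefficient of $f$, and let $\Pi(f)$ be the product of $|\im z|$ over the nonreal zeros, counted with multiplicities. Since $d(\beta)\le1$,
\begin{equation}\label{eqPi}
\beta^{N(\beta)-1}\ge\frac{|f_*|\,\Pi(f)}{4^mR}\,d(\beta)^{m-1}.
\end{equation}
Only finitely many polynomials $f$ occur, so the first statement follows.

For the second statement we use Mahler's discriminant argument \cite{Ma}. Put $H:=(4\delta)^mR$. The Mahler measure $M(h):=|h_*|\prod_i\max\{1,|z_i|\}$ of a polynomial $h$ with zeros $z_i$ is multiplicative. It is at least $1$ for nonzero integer polynomials, and it is at most $\max_{|z|=1}|h(z)|$. In particular, $M(\delta^{m-1}f)\le H$.

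Let $h$ be an irreducible integer factor of $\delta^{m-1}f$ of degree $e\ge2$. Its discriminant is a nonzero integer. We have $|z_i-z_j|\le2\max\{1,|z_i|\}\max\{1,|z_j|\}$ for all pairs, and $|z-\bar z|=2|\im z|$ for conjugate pairs. Hence
\[
1\le|h_*|^{2e-2}\prod_{i<j}|z_i-z_j|^2\le2^{e(e-1)}M(h)^{2e-2}\,\Pi(h)\le[2^eM(h)^2]^m\,\Pi(h).
\]
Multiplying over these factors, with multiplicities, gives $\Pi(f)\ge(2^mH^2)^{-m}$. Also $|f_*|\ge\delta^{1-m}$ and $2^m\le H^{1/2}$. So the coefficient in \eqref{eqPi} is at least $H^{-1-5m/2}\ge H^{-3m}$.
\end{proof}

Example~\ref{exsharp} shows that, for $m\ge3$, the exponent $m-1$ cannot be lowered near any point of $[0,1]$. Statement (a) below recovers the bound from \cite[Section 6]{FH}, where it is proved on a different explicit interval. Statement (d) quantifies finite piecewise constancy.

\begin{cor}\label{cons}
\begin{enumerate}[(a)]
\item $N(\beta)\le m$ for $0<\beta<\min\{c,a_1/2\}$.
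\item For $\alpha\in(0,1)$, $N(\alpha+\sigma\eps)\le k(\alpha\sigma)\log_\alpha\eps+O(1)$ as $\eps\downarrow0$.
\item $N(1-\eps)\le[(m-1)\log(1/\eps)+O(1)]/\eps$ as $\eps\downarrow0$.
\item For each $b<1$ there is $C$ such that $J(\I)\le\eps^{-C}$ for all $\eps\in(0,1/2]$ and all intervals $\I\subset[0,b]$ at distance at least $\eps$ from $a_1,\ldots,a_{l-1}$.
\item $\int_0^1(N(\beta)-1)\log(1/\beta)\,d\beta\le\log(1/c)+(m-1)(1+\log(2l))$. In particular, $N$ is integrable across all irregular points.
\end{enumerate}
\end{cor}
\begin{proof}
In (a) we have $d(\beta)=\beta$, so $N(\beta)>m$ would imply $\beta\ge c$. Statement (b) follows from Lemma~\ref{gap} and \eqref{eqorder}, because $\log_{\alpha+\sigma\eps}\eps-\log_\alpha\eps\to0$. Statement (c) follows from \eqref{eqmain} and $\log(1/\beta)\ge1-\beta$.

For (d), statement (a) and \eqref{eqmain} give $K:=N^*(\I)=O(\log(1/\eps))$. On $\I$ the function $N$ is determined by $D,D_1,\ldots,D_{K-1}$. The set $D_n$ is determined by the signs of at most $m|\F|^{2n}$ polynomials $v^\pi_{n,\beta}(x)-v^{\pi'}_{n,\beta}(x)$ of degree at most $n$. Hence $J(\I)\le e^{O(K)}$.

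For (e), the set $\{\beta:d(\beta)<e^{-t}\}$ has measure at most $\min\{1,2le^{-t}\}$. Integration over $t\ge0$ gives $\int_0^1\log(1/d(\beta))\,d\beta\le1+\log(2l)$, and \eqref{eqmain} applies.
\end{proof}

\section{Growth and Boundedness Near Irregular Points}\label{secirr}
Throughout this section we fix an irregular point $\alpha\in(0,1)$ and a side $\sigma$, and put $k:=k(\alpha\sigma)$. The following condition was shown in \cite[Section 5]{FH} to be necessary for boundedness of $N$ on this side.

\begin{conA}
$D_n(\alpha)\cap D(\alpha\sigma)\ne\emptyset$ for all sufficiently large $n$.
\end{conA}

We measure its failure by
\[
\theta_n:=\max_{x\in\X}\Big[V_{n,\alpha}(x)-\max_{a\in A^\sigma(x)}Q_{n,\alpha}(x,a)\Big],\qquad\nu(t):=\max\{n\ge1:\theta_n>t\},
\]
with $\max\emptyset:=0$. Since $A^\sigma(x)\subset A_\alpha(x)$, we have $\theta_n\to0$, so $\nu(t)$ is finite for $t>0$. Condition $\mathrm A_\sigma$ says that $\theta_n=0$ for large $n$, or equivalently that $\nu$ is bounded. The following theorem estimates $N$ near $\alpha$ by $\nu$.

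\begin{thm}\label{local}
There are constants $c_0,C>0$ such that for all small $\eps>0$
\[
\nu(C\eps)<N(\alpha+\sigma\eps)\le\nu(c_0\eps^k)+(k-1)\log_\alpha\eps+C.
\]
\end{thm}
\begin{proof}
Put $\beta:=\alpha+\sigma\eps$, and take $L$ from \eqref{eqL} for a fixed $b\in(\alpha,1)$.

\smallskip\noindent\textbf{Step 1.} If $\theta_n>2L\eps$, then $V_{n,\beta}(x)>\max_{a\in A^\sigma(x)}Q_{n,\beta}(x,a)$ for some $x$. So $n$ is bad at $\beta$. This gives the lower bound for every $C\ge2L$.

\smallskip\noindent\textbf{Step 2.} The normalized errors $W_{n,\beta}:=\beta^{-n}(V_{n,\beta}-V_\beta)$ satisfy $\|W_{n,\beta}\|\le L$ and
\begin{equation}\label{eqW}
W_{n,\beta}(x)=\max_{a\in A(x)}\big[p_{x,a}W_{n-1,\beta}-\beta^{-n}g_\beta(x,a)\big].
\end{equation}
The maximizers in \eqref{eqW} are the first-step-optimal actions. By Lemma~\ref{gap} and continuity of the gaps, there is $K$ such that they belong to $A_\alpha(x)$ for all $n>K$ and all discount factors near $\alpha$. Define
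\[
UW(x):=\max_{a\in A^\sigma(x)}p_{x,a}W,\qquad\bar UW(x):=\max_{a\in A_\alpha(x)}p_{x,a}W.
\]
Both operators are nonexpansive, and for $n>K$
\[
UW_{n-1,\beta}\le W_{n,\beta}\le\bar UW_{n-1,\beta},\qquad\bar UW_{n-1,\alpha}=W_{n,\alpha}\le UW_{n-1,\alpha}+\alpha^{-n}\theta_n.
\]
Therefore $e_n:=\|W_{n,\beta}-W_{n,\alpha}\|$ satisfies, for $n>K$,
\begin{equation}\label{eqe}
e_n\le e_{n-1}+\alpha^{-n}\theta_n,\qquad\|\bar UW_{n-1,\beta}-UW_{n-1,\beta}\|\le2e_{n-1}+\alpha^{-n}\theta_n.
\end{equation}
In addition, \eqref{eqL} and $\sup_nnb^{n-1}<\infty$ give a constant $C_1$, independent of $n$ and $\eps$, with
\begin{equation}\label{eqe0}
\alpha^ne_n\le|\alpha^n-\beta^n|\,\|W_{n,\beta}\|+\|\beta^nW_{n,\beta}-\alpha^nW_{n,\alpha}\|\le C_1\eps.
\end{equation}

\smallskip\noindent\textbf{Step 3.} Take $\gamma$ from \eqref{eqorder}, and put $c_0:=\gamma(1-\alpha)/8$ and $n':=\max\{K,\nu(c_0\eps^k)\}$. Suppose that $n>n'$ is bad at $\beta$. Then some $a\in A_\alpha(x)\setminus A^\sigma(x)$ attains the maximum in \eqref{eqW}. By \eqref{eqe},
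\[
\beta^{-n}\gamma\eps^k\le\beta^{-n}g_\beta(x,a)\le(\bar UW_{n-1,\beta}-UW_{n-1,\beta})(x)\le2e_{n'}+2\sum_{i=n'+1}^n\alpha^{-i}\theta_i.
\]
Corollary~\ref{cons}(b) gives $n=O(\log(1/\eps))$, so $(\alpha/\beta)^n\ge1/2$ for small $\eps$. We multiply by $\alpha^n$ and use \eqref{eqe0} and $\theta_i\le c_0\eps^k$ to obtain
\[
\tfrac12\gamma\eps^k\le2C_1\eps\,\alpha^{n-n'}+\tfrac14\gamma\eps^k.
\]
Hence $\alpha^{n-n'}\ge\gamma\eps^{k-1}/(8C_1)$, that is, $n\le n'+(k-1)\log_\alpha\eps+O(1)$. This is the upper bound.
\end{proof}

Thus Condition $\mathrm A_\sigma$ always lowers the coefficient in Corollary~\ref{cons}(b) from $k$ to $k-1$. For $k=1$ this gives a criterion.

\begin{cor}\label{criterion}
Let $k=1$. Then $N(\alpha+\sigma\eps)$ is bounded as $\eps\downarrow0$ if and only if Condition $\mathrm A_\sigma$ holds. Otherwise it tends to infinity.
\end{cor}
\begin{proof}
Apply Theorem~\ref{local}, noting that the monotone function $\nu(t)$ is either bounded or tends to infinity as $t\downarrow0$.
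\end{proof}

\begin{rem}
(i) The sufficient condition in \cite[Section 5]{FH} consists of two assumptions. The first is that $D_n(\alpha)=D(\alpha)$ for large $n$, which implies $\mathrm A_\sigma$. The second, Condition $\mathrm B_\sigma$, concerns each pair $\phi\in D(\alpha\sigma)$, $\psi\in D(\alpha)\setminus D(\alpha\sigma)$. Consider the difference between the rewards earned by starting with $\phi$ and with $\psi$, followed in both cases by a policy $\pi$ composed of rules from $D(\alpha)$. The condition requires that, at some state, the derivative of this difference at $\alpha$ have sign $\sigma$ and be bounded away from zero uniformly in $\pi$.

Take $\pi=\phi$, and let $\psi$ differ from $\phi$ by one action $a\in A_\alpha(x)\setminus A^\sigma(x)$. The difference is then $f_{x,a}/\Delta$ at $x$ and zero elsewhere. So $\mathrm B_\sigma$ implies $k=1$, and Corollary~\ref{criterion} relaxes both assumptions.

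(ii) For fixed transition probabilities and Lebesgue almost every $r$, all irregular points in $(0,1)$ have order one on both sides. Indeed, for $a\ne\phi(x)$ the function $f_{x,a}/\Delta$ constructed from $\phi$ equals $G(\beta)-r(x,a)$, where the rational function $G$ does not involve $r(x,a)$. A multiple zero requires $r(x,a)$ to be one of the finitely many critical values of $G$. The claim follows from Fubini's theorem.
\end{rem}

The next theorem applies to points of every order. It shows that, for rational or algebraic data, an unbounded turnpike function cannot be $o(\log(1/\eps))$. The proof uses Liouville's norm argument.

\begin{thm}\label{dichotomy}
Let all values of $r$, $s$ and $p$ be algebraic numbers. Then either $N(\alpha+\sigma\eps)$ is constant for all small $\eps>0$, or
\[
0<\limsup_{\eps\downarrow0}\frac{N(\alpha+\sigma\eps)}{\log_\alpha\eps}\le k.
\]
\end{thm}
\begin{proof}
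If $N$ is bounded on this side of $\alpha$, it is determined there by $D$ and finitely many $D_n$, so it is constant close to $\alpha$. Suppose that it is unbounded. The upper bound is Corollary~\ref{cons}(b).

Fix $\eps_0>0$ such that the points $\alpha+\sigma\eps$, $0<\eps\le\eps_0$, lie in one partition interval. The set of $\eps\in(0,\eps_0]$ for which $n$ is bad at $\alpha+\sigma\eps$ is closed in $(0,\eps_0]$. It is nonempty for infinitely many $n$, and we consider only these $n$. Let $\eps_n$ be its maximum and $\beta_n:=\alpha+\sigma\eps_n$. Then $N(\beta_n)>n$, so $\eps_n\to0$ by Theorem~\ref{global}.

Let $n$ be so large that $\eps_n<\eps_0$. Take a policy $\pi$ that is $n$-horizon optimal at $\beta_n$ and starts at some state $x$ with an action outside $A^\sigma(x)$. Take a policy $\pi'$ that is $n$-horizon optimal at $\alpha+\sigma\eps$ for a sequence of values $\eps$ strictly decreasing to $\eps_n$. At these values $n$ is not bad, so $\pi$ is not optimal at $x$. Therefore the polynomial
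\[
v^{\pi'}_{n,\beta}(x)-v^\pi_{n,\beta}(x)=\sum_{j=0}^nh_j(\beta-\alpha)^j
\]
is nonzero. By continuity it vanishes at $\beta_n$.

The number $\alpha$ is algebraic, since it is a zero of a nonzero polynomial from Lemma~\ref{poly}. Let $S$ consist of $\alpha$ and the values of $r,s,p$. Let $e:=[\mathbb Q(S):\mathbb Q]$, and let $w$ be a positive integer such that $wS$ consists of algebraic integers. Each $h_j$ is a signed sum of at most $2(n+1)(2m)^n$ products of at most $2n+1$ elements of $S$. So $w^{2n+1}h_j$ is an algebraic integer whose conjugates have modulus at most $C^n$, where $C>1$ does not depend on $n$. If it is nonzero, its norm is a nonzero integer, whence $|w^{2n+1}h_j|\ge C^{-n(e-1)}$.

For the least $i$ with $h_i\ne0$, vanishing at $\beta_n$ gives $|h_i|\le\eps_n\sum_{j>i}|h_j|$. Thus $\eps_n\ge C^{-ne}/n$, and $\log_\alpha\eps_n=O(n)$. Since $N(\beta_n)>n$, the upper limit is positive.
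\end{proof}

\section{Turnpike Functions of Deterministic MDPs}\label{secdet}
In this section all transition probabilities are $0$ or $1$, and $\beta\in(0,1)$. State-action pairs are viewed as edges of a directed multigraph. Paths may repeat edges, and a \textbf{cycle} is any nonempty closed path. For a path $u$, let $|u|$ be its length and $r_\beta(u)$ its discounted reward without the terminal reward. A path of length $n$ from $x$ to $y$ is \textbf{optimal} if $r_\beta(u)+\beta^ns(y)=V_{n,\beta}(x)$. Every tail of an optimal path is optimal.

The following exchange property holds in spite of discounting.

\begin{lem}\label{exchange}
If an optimal path contains two nonoverlapping cycles of equal length, then deleting either one and doubling the other gives an optimal path.
\end{lem}
\begin{proof}
Write the path as $uzyz'w$, where $z$ and $z'$ are the two cycles, and put $\kappa:=r_\beta(zy)-r_\beta(yz')$. Passing to $uzzyw$ changes the reward by $\beta^{|u|+|z|}\kappa$. Passing to $uyz'z'w$ changes it by $-\beta^{|u|}\kappa$. Neither change is positive, so $\kappa=0$.
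\end{proof}

Put $\Lambda:=\lcm(1,\ldots,m)$ and $n_0:=2m^3+m$. A \textbf{template} is a triple $\tau=(u,z,w)$ such that $z$ is a cycle, $uzw$ is a path, $1\le|u|\le m^3$, $|z|\le m$ and $0\le|w|<m^3$. Let $\mathcal T(x,n)$ be the finite set of templates starting at $x$ with $|u|+|w|\equiv n\pmod{|z|}$. It depends on $n$ only through its residue modulo $\Lambda$.

For $n\ge n_0$, each $\tau\in\mathcal T(x,n)$ defines a path $uz^jw$ of length $n$ with $j\ge1$. Let $y$ be its last state. Summing a geometric series shows that its total reward is $F_\tau(\beta)+\beta^nG_\tau(\beta)$, where
\[
F_\tau(\beta):=r_\beta(u)+\frac{\beta^{|u|}r_\beta(z)}{1-\beta^{|z|}},\qquad G_\tau(\beta):=\beta^{-|w|}\Big[r_\beta(w)-\frac{r_\beta(z)}{1-\beta^{|z|}}\Big]+s(y).
\]
The next lemma shows that these paths account for all first-step-optimal actions.

\begin{lem}\label{normal}
Let $n\ge n_0$. Every action that is first-step-optimal at $x$ for the horizon $n$ is the first edge of an optimal path defined by a template from $\mathcal T(x,n)$.
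\end{lem}
\begin{proof}
Any $m$ consecutive edges contain a cycle. So a subpath of length at least $m^3$ of an optimal path contains $m^2$ nonoverlapping cycles of length at most $m$, and $m$ of these have equal length. By Lemma~\ref{exchange}, we may successively delete $m-1$ of them and add copies of the remaining one. Thus the subpath can be changed, keeping its length, its endpoints and optimality, so that it contains $z^m$ for a cycle $z$ with $|z|\le m$.

Apply this to an optimal path of length $n-1$ from the state reached by the given action. We obtain an optimal path $u'z^jw$ with $j\ge m$. Keeping $z$ fixed, choose such a path and representation with $j$ maximal. If $u'$ or $w$ had length at least $m^3$, we could change it to contain $y^m$ for a cycle $y$ with $|y|\le m$. The cycles $y^{|z|}$ and $z^{|y|}$ have equal length. Deleting the former and doubling the latter would increase $j$. Hence $|u'|,|w|<m^3$, and it remains to prepend the given action.
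\end{proof}

The number $F_\tau(\beta)$ is the reward of the infinite path $uzz\cdots$. It equals $V_\beta(x)$ minus the discounted sum of the gaps along this path. We call $\tau$ \textbf{good} at $\beta$ if $F_\tau(\beta)=V_\beta(x)$, that is, if all edges of $uz$ are optimal actions. Every set $\mathcal T(x,n)$ contains a good template. To get one, follow a policy from $D(\beta)$ for $m$ steps, let $z$ be the simple cycle it has entered, and let $w$ be an initial part of $z$ of the required length.

\begin{defi}
Let $G^*_{x,n}(\beta)$ be the maximum of $G_\tau(\beta)$ over the templates in $\mathcal T(x,n)$ that are good at $\beta$. Let $\rho(\beta)$ be the minimum of $1$ and all the ratios
\begin{equation}\label{eqrho}
\frac{V_\beta(x)-F_\tau(\beta)}{G_\tau(\beta)-G^*_{x,i}(\beta)},\qquad x\in\X,\quad0\le i<\Lambda,\quad\tau\in\mathcal T(x,i),\quad G_\tau(\beta)>G^*_{x,i}(\beta).
\end{equation}
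\end{defi}

The templates in \eqref{eqrho} are not good, so $\rho(\beta)\in(0,1]$. The definition involves only comparisons between finitely many rational functions. Hence $\rho$ is piecewise rational with finitely many pieces, some of which may be single points. The following theorem shows that $\rho$ determines $N$ up to an error independent of the rewards, the number of actions and the discount factor.

\begin{thm}\label{exact}
For every deterministic MDP and every $\beta\in(0,1)$:
\begin{enumerate}[(a)]
\item if $n\ge n_0$ is bad at $\beta$, then $\beta^n\ge\rho(\beta)$;
\item if $n\ge n_0$ and $\beta^{n+\Lambda}\ge\rho(\beta)$, then some horizon in $(n-m^3-m,\,n+\Lambda)$ is bad at $\beta$;
\item $|N(\beta)-\log_\beta\rho(\beta)|\le n_0+\Lambda$.
\end{enumerate}
\end{thm}
\begin{proof}
(a). By Lemma~\ref{normal}, some $\tau\in\mathcal T(x,n)$ that is not good defines an optimal path. Comparison with the best good template gives
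\[
F_\tau(\beta)+\beta^nG_\tau(\beta)\ge V_\beta(x)+\beta^nG^*_{x,n}(\beta).
\]
Since $F_\tau(\beta)<V_\beta(x)$, the template $\tau$ occurs in \eqref{eqrho}, and its ratio is at most $\beta^n$.

(b). Here $\rho(\beta)<1$, so $\rho(\beta)$ equals the ratio \eqref{eqrho} for some $x,i,\tau$. Choose $n'\in[n,n+\Lambda)$ with $n'\equiv i\pmod\Lambda$. Then $\beta^{n'}>\rho(\beta)$. This means that for the horizon $n'$ the template $\tau$ earns strictly more than every good template in $\mathcal T(x,n')$. So the template of the optimal path provided by Lemma~\ref{normal} is not good. This path uses an action with positive gap at some time $t$ with $0\le t<m^3+m$. Its tail from time $t$ is optimal, so the horizon $n'-t$ is bad.

(c). Put $T:=\log_\beta\rho(\beta)\ge0$. By (a), $N(\beta)\le\max\{n_0,T+1\}$. The lower bound is trivial if $T<n_0+\Lambda$. Otherwise (b) with $n=\lfloor T\rfloor-\Lambda$ gives $N(\beta)>T-\Lambda-m^3-m$.
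\end{proof}

The following corollary describes $N$ near the points where it can be unbounded. For $\alpha=1$ only the left side is considered.

\begin{cor}\label{detcor}
Consider a deterministic MDP.
\begin{enumerate}[(a)]
\item For each $\alpha\in(0,1)$ and each side $\sigma$ there is an integer $j$ with $0\le j\le k(\alpha\sigma)$ such that
\[
N(\alpha+\sigma\eps)=j\log_\alpha\eps+O(1),\qquad\eps\downarrow0.
\]
\item There are an integer $j$ with $0\le j\le m-1$ and a real number $\kappa$, nonnegative if $j=0$, such that
\[
N(\beta)=\frac{j\log(1/(1-\beta))+\kappa}{\log(1/\beta)}+O(1),\qquad\beta\uparrow1.
\]
\item For $\alpha\in(0,1]$, $N(\alpha+\sigma\eps)$ is bounded as $\eps\downarrow0$ if and only if $D_n(\alpha\sigma)\subset D(\alpha\sigma)$ for all sufficiently large $n$.
\item There is $C$ such that $J(\I)\le CN^*(\I)$ for every interval $\I\subset[0,1)$.
\end{enumerate}
\end{cor}
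\begin{proof}
On a one-sided neighborhood of $\alpha\in(0,1]$, the function $\rho$ is rational with values in $(0,1]$. So $\rho(\alpha+\sigma\eps)=e^{-\kappa}\eps^j(1+O(\eps))$ with an integer $j\ge0$, and $\kappa\ge0$ if $j=0$. Theorem~\ref{exact}(c) gives the formulae in (a) and (b). Corollary~\ref{cons}(b,c) gives the upper bounds on $j$.

Necessity in (c) follows from the definitions. Conversely, suppose that $N$ is unbounded on the given side. Then $\log_\beta\rho(\beta)\to\infty$ as $\beta\to\alpha$ from that side, by the expansion above. Fix any $n\ge n_0$. For $\beta$ close enough to $\alpha$, Theorem~\ref{exact}(b) gives a bad horizon in $(n-m^3-m,n+\Lambda)$. For the finitely many $n'$ in this range, $D_{n'}(\beta)=D_{n'}(\alpha\sigma)$ when $\beta$ is close to $\alpha$. So $D_{n'}(\alpha\sigma)\not\subset D(\alpha\sigma)$ for one of them, and the condition in (c) fails.

Let us prove (d). For $n\ge n_0$, Lemma~\ref{normal} shows that $D_n$ is determined by the signs of the functions $F_\tau-F_{\tau'}+\beta^n(G_\tau-G_{\tau'})$. Multiplied by $\beta^{m^3}(1-\beta^\Lambda)$, each of them becomes a polynomial whose number of monomials is bounded independently of $n$. By Descartes' rule of signs, it either vanishes identically or has a bounded number of positive zeros. So the number of discontinuities of $D_n$ is bounded uniformly in $n$. On $\I$, the function $N$ is determined by $D$ and the sets $D_n$ with $n<N^*(\I)$, and (d) follows.
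\end{proof}

If $j\ge1$ in (a), then (a) and (d) show that, for a small fixed $\eps_0$, the segment between $\alpha+\sigma\eps$ and $\alpha+\sigma\eps_0$ consists of $\Theta(\log(1/\eps))$ turnpike intervals. Moreover, by Theorem~\ref{global} and (d), $N$ is finitely piecewise constant on all of $[0,1)$ exactly when the condition in (c) holds on both sides of $a_1,\ldots,a_{l-1}$ and to the left of $1$.

\section{Examples}\label{secex}
In the examples, all unspecified one-step and terminal rewards are zero.

\begin{exa}\label{exsharp}
\textbf{\boldmath For every $m\ge3$, the exponent in Theorem~\ref{global} is attained on each side of each point of $[0,1]$. Every $j=1,\ldots,m-1$ occurs in Corollary~\ref{detcor}(a).}
Fix $\alpha\in[0,1]$, a side $\sigma$ pointing into $(0,1)$, and $1\le j\le m-1$. Define $f$ and the numbers $c_t$ by
\[
f(\beta):=[\sigma(\beta-\alpha)]^j,\qquad\frac{f(\beta)}{1-\beta^2}=\sum_{t\ge0}c_t\beta^t.
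\]
Then $c_{t+2}=c_t$ for $t\ge m-2$. The states are $0,\ldots,m-1$. At state $t$, action $a$ pays $c_t$ and leads to $t+1$, except that from $m-1$ it leads to $m-2$. State $0$ has a second action $b$, which is a loop with reward $0$. Using $a$ from state $0$ onward generates the rewards $c_0,c_1,c_2,\ldots$ and never returns to $0$.

Let $\beta=\alpha+\sigma\eps\in(0,1)$ with $\eps>0$. Then $V_\beta(0)=\eps^j/(1-\beta^2)$ and $g_\beta(0,b)=\eps^j/(1+\beta)>0$. We bound $Q_{n,\beta}(0,b)$ from below by looping once and then using $a$. With $c_{-1}:=0$, for $n\ge j$,
\[
Q_{n,\beta}(0,a)-Q_{n,\beta}(0,b)\le\sum_{t=0}^{n-1}(c_t-c_{t-1})\beta^t=\frac{\eps^j-f(-1)(-\beta)^n}{1+\beta}.
\]
The equality holds because $c_t-c_{t-1}$ is the $t$-th Taylor coefficient of $f(\beta)/(1+\beta)$, which is $(-1)^tf(-1)$ for $t\ge j$. Hence every $n\ge j$ with $(-1)^nf(-1)>0$ and $\beta^n\ge[\eps/(1+\alpha)]^j$ is bad.

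For $\alpha\in(0,1]$ and small $\eps$, this gives
\[
N(\beta)\ge j\log_\beta\frac{\eps}{1+\alpha}-1,\qquad\text{and so}\qquad\beta^{N(\beta)-1}=O(\eps^j).
\]
For $\alpha=0$ the horizon $j$ is bad, so again $\beta^{N(\beta)-1}\le\eps^j$. If $\alpha\in(0,1)$, it is an irregular point of order $j$ on the side $\sigma$, and Corollary~\ref{cons}(b) gives $N(\beta)=j\log_\alpha\eps+O(1)$. In all cases $d(\beta)=\eps$ for small $\eps$, and the choice $j=m-1$ proves sharpness.
\end{exa}

The remaining two examples share a component in which the VIA iterates the tent map. Encoding a signed sequence by rescaled differences is familiar from reductions of linear recurrences to Markov chains \cite{AAOW}; here a choice of actions also supplies an absolute value. The component has four states.
\begin{itemize}
\item State $o$ is absorbing.
\item State $z$ stays in place with probability $1/8$ and otherwise moves to $o$. Also $s(z)=1/4$.
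\item State $u$ moves to $u,v,z$ with probabilities $1/4,1/4,1/2$.
\item State $v$ has two actions. Both move to $o$ with probability $1/2$. With the remaining probability one moves to $u$ and the other to $v$.
\end{itemize}
We have $V_{n,\beta}(z)=(\beta/8)^n/4$. Define $Y_n$ by $V_{n,\beta}(u)-V_{n,\beta}(v)=(\beta/8)^nY_n$. The identity $\max\{t,t'\}=(t+t'+|t-t'|)/2$ gives $Y_{n+1}=1-2|Y_n|$. Writing $\langle t\rangle$ for the distance from $t$ to the nearest integer, we obtain
\begin{equation}\label{eqtent}
1+Y_n=4\langle t\rangle\quad\Longrightarrow\quad1+Y_{n+1}=4\langle2t\rangle.
\end{equation}

\begin{exa}\label{exmany}
\textbf{\boldmath The number of turnpike intervals can grow as a power of $1/\eps$, as allowed by Corollary~\ref{cons}(d). Statements (c) and (d) of Corollary~\ref{detcor} fail for general MDPs.}
Add to $v$ a third action, which pays $1/8$ and leads to an absorbing state with reward $-1$. Write $(2\beta-1)^8=\sum_{i=0}^8h_i\beta^i$. Add a chain $y_1\to\dots\to y_8\to o$ in which $y_i$ pays $h_i$. Finally, add a state $x$ with two actions. Action $a$ pays $h_0/2$ and moves to $v$ or $y_1$ with equal probabilities. Action $b$ moves to $u$ or $o$ with equal probabilities.

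Let $\beta\in[1/2,1)$ and $\eta:=2-1/\beta\in[0,1)$. The infinite-horizon values at $u$ and $v$ are zero, and $g_\beta(x,b)=(2\beta-1)^8/2$. So $1/2$ is the only irregular point in $[1/2,1)$. The third action at $v$ is not optimal. It is first-step-optimal only for the horizon $1$, since for longer horizons it earns at most $1/8-\beta<0$. Thus $Y_1=1-1/\beta=-1+\eta$, and \eqref{eqtent} gives $1+Y_n=4\langle2^{n-3}\eta\rangle$ for $n\ge1$. For $n\ge8$,
\begin{equation}\label{eqmany}
2[Q_{n+1,\beta}(x,b)-Q_{n+1,\beta}(x,a)]=\beta(\beta/8)^nY_n-(\beta\eta)^8.
\end{equation}
At $\beta=1/2$ we have $Y_n=-1$ for all $n\ge1$. So $D_n(\frac12+)\subset D_n(\frac12)\subset D(\frac12+)$ for $n\ge9$. Both Condition $\mathrm A_+$ and the condition in Corollary~\ref{detcor}(c) hold.

Now let $n\ge8$ be even, and take $\eta=i2^{2-n}$ for an integer $i\in[2^{n/2-3},2^{n/2-2}]$. If $i$ is even, then $Y_{n'}=-1$ for all $n'\ge n$, so $N(\beta)\le n+1$. If $i$ is odd, then $Y_n=1$ and $\eta^8\le16^{-n}$. In this case \eqref{eqmany} is nonnegative, so $N(\beta)\ge n+2$. All these discount factors lie in $\I:=[1/2+\eps,3/4]$, where $\eps:=2^{-n/2-3}$. Hence $J(\I)\ge2^{n/2-3}=1/(64\eps)$, while $N^*(\I)=O(\log(1/\eps))$. In particular, $N$ is unbounded to the right of $1/2$.
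\end{exa}

\begin{exa}
\textbf{\boldmath If one terminal reward is not algebraic, $N$ can tend to infinity arbitrarily slowly, so Theorem~\ref{dichotomy} fails for real data.}
Let $\omega(\eps)\to\infty$ as $\eps\downarrow0$. Choose odd integers $n_1\ge3$ and $n_{j+1}\ge4n_j$ such that $\omega(\eps)\ge n_j+2$ for $\eps<2^{-n_{j+1}}$. Let $\xi$ be the sum of $2^{-i}$ over the odd $i\ge1$ outside the blocks $(n_j,2n_j]$.

Take the four-state component with $s(u):=4\langle\xi\rangle-1$. Add a state $z'$ with $s(z')=8/3$, which stays in place with probability $1/16$ and otherwise moves to $o$. Add a state $y$, which pays $2$ and moves to $o$. Add a state $x$ with two actions. Action $a$ pays $-1/6$ and moves to $u,z,y$ with probabilities $1/6,2/3,1/6$. Action $b$ moves to $v,z',o$ with probabilities $1/6,1/6,2/3$. For $\beta=1/2+\eps$ with $\eps>0$, the only action that is not optimal is $b$, and $1/2$ is an irregular point. By \eqref{eqtent}, for $n\ge1$,
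\[
6[Q_{n+1,\beta}(x,b)-Q_{n+1,\beta}(x,a)]=4\beta(\beta/8)^nh_n-2\eps,\qquad h_n:=\tfrac23\,2^{-n}-\langle2^n\xi\rangle.
\]

Suppose that $n\ge2$ lies in none of the intervals $[n_j,2n_j-2]$. Then the binary digits of $\xi$ in positions $n+1$ and $n+2$ differ, so $\langle2^n\xi\rangle\ge1/4$ and $h_n<0$. For $n\in[n_j,2n_j-2]$ we have $\langle2^n\xi\rangle=2^n(\frac23\,4^{-n_j}-\lambda_j)$, where $\lambda_j\in(0,2^{-n_{j+1}})$ is the sum of $2^{-i}$ over the odd $i$ in the later blocks. This gives $h_{n_j}=2^{n_j}\lambda_j>0$. For the other $n$ in this interval it gives $\langle2^n\xi\rangle\ge2^{n-2n_j-1}>2^{-n}$, so $h_n<0$.

Thus the only possible bad horizons larger than $2$ are the numbers $n_j+1$. Each of them is bad for all small $\eps$, and it can be bad only if $\eps<2^{-n_{j+1}}$. Therefore $N(1/2+\eps)\to\infty$, while $N(1/2+\eps)\le\max\{3,\omega(\eps)\}$.
\end{exa}

\section{Conclusion}\label{seccon}
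Theorem~\ref{global} extends the boundedness results of \cite{LP,FH} to one inequality for all discount factors, with the optimal exponent $m-1$. Boundedness near an irregular point is characterized for all MDPs at points of order one, and for deterministic MDPs at points of every order. In the deterministic case Theorem~\ref{exact} also determines the turnpike function up to a bounded error.

Two questions remain open for MDPs with random transitions. We have no boundedness criterion at irregular points of higher order, and Example~\ref{exmany} shows that neither criterion proved here covers them all. Near $1$ we have the sharp worst-case bound, but not a classification of the possible growth rates like Corollary~\ref{detcor}(b).

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$D_n(\beta)$, $D(\beta)$ & first-step-optimal and infinite-horizon optimal decision rules\\
$g_\beta(x,a)$ & gap of the action $a$ at the state $x$\\
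$N(\beta)$, $N^*(\I)$ & turnpike function and its supremum on $\I$\\
$J(\I)$ & least number of turnpike intervals partitioning $\I$\\
$d(\beta)$ & distance to the irregular points and the endpoints $0,1$\\
$k(\alpha\sigma)$ & order of $\alpha$ on the side $\sigma$\\
$\theta_n$, $\nu(t)$ & measures of the failure of Condition $\mathrm A_\sigma$\\
$\mathcal T(x,n)$, $\rho(\beta)$ & set of templates and the function defined by \eqref{eqrho}
\end{tabular}

\end{document}
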